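# HOW JOINT MUST FEATURE SCREENING BE WHEN RESPONSES ARE CONTAMINATED?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider a linear model with $p$ bounded features and $\ell_1$-bounded coefficients. Given its features, each response is clean with probability at least $\alpha$ and is arbitrary otherwise. Put $q=1$ if $\alpha>1/2$ and $q=2\lfloor1/\alpha\rfloor$ if $\alpha\le1/2$. For every fixed $\alpha>0$, we give a screening procedure that searches over $q$ features at a time and uses $O(n^2p^q)$ operations. It retains every feature whose coefficient, multiplied by its conditional spread given the other features, exceeds a constant multiple of the noise level. Nothing else is assumed about the dependence between features. The number of retained features is polynomial in the ratio of the regression range to the signal, and the required sample size is such a polynomial times $\log p$.

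When $1/\alpha$ is not an integer, the order $q$ is optimal over this class. There are models in which any $q-1$ features are independent of the response, and statistical query algorithms with constant tolerance need $\Omega(p^q)$ queries. The query cost therefore jumps from $p$ to $p^4$ when clean responses become a minority, and then to $p^6,p^8,\ldots$, up to a logarithmic factor.

If the features have bounded conditional densities and all nonzero coefficients exceed a multiple of the noise level, a second stage with a larger polynomial sample size returns at most $\lfloor1/\alpha\rfloor$ models, one of which is the true model.

*Key words and phrases:* Christoffel function, contaminated data, joint feature screening, statistical query, sure screening.

## 1 Introduction

Feature screening reduces a very large number of features to fewer than the sample size without losing a relevant one (Fan and Lv, 2008). Wang, Lai, Xu and Li (n.d.) study this task when the conditional density of the response is

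$$f(y|\boldsymbol x)=\pi_1f_1(y|\boldsymbol x)+(1-\pi_1)f_0(y|\boldsymbol x),\tag{1.1}$$

where $f_1$ is the $N(\boldsymbol x^{\mathrm T}\boldsymbol\beta^*,\sigma^2)$ density and $f_0$ describes the contamination. Their hybrid denoising-screening (HDS) selects observations and features together. In their heavily contaminated examples it succeeds while robust marginal screeners fail. Its guarantee, however, is local: the iteration has to start near $\boldsymbol\beta^*$.

This leaves two questions. Can sure screening be done in polynomial time from no initial information, for dependent features, arbitrary $f_0$ and any level of contamination? If so, how many features have to be examined together?

Both questions remain meaningful when most responses are contaminated. In that case $\boldsymbol\beta^*$ is not identifiable, since $f_0$ may imitate other regressions. A screener can simply keep the features of those regressions too.

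We answer the first question positively with a procedure called moment-forecast screening (MFS). We answer the second exactly, apart from the isolated clean fractions $1/2,1/3,\ldots$. For dependent bounded designs, the required order is 1 above a clean fraction of $1/2$, 4 between $1/3$ and $1/2$, 6 between $1/4$ and $1/3$, and so on. The features covered are those with enough conditional spread and signal, as defined in Section 3.

MFS does not estimate $\boldsymbol\beta^*$. At each iteration, it uses a few features to forecast the first $q$ powers of $\boldsymbol x^{\mathrm T}\boldsymbol\beta^*$. We construct a score under which any forecast that omits a strong feature loses to the true powers by a fixed margin, whatever the contaminated responses are. Exponential weighting keeps the average loss below that margin. Each strong feature must therefore appear in many forecasts, and only a few features can appear that often.

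Section 2 relates the results to earlier work. Section 3 gives the algorithm, Section 4 states the theorems, and Section 5 illustrates their conditions. All proofs are in Section 6.

## 2 The comparison of MFS with HDS and related methods

HDS minimizes a sparsity-constrained trimmed sum of squares. It is related to sparse least trimmed squares (Alfons et al., 2013), mean-shift outlier detection (She and Owen, 2011) and the joint screening of Xu and Chen (2014). Its sure screening proof assumes a start within $\kappa\|\boldsymbol\beta^*\|_2$ of $\boldsymbol\beta^*$ for some $\kappa<1$, together with regularity of the population trimmed loss. The truth is shown to be a fixed point when $f_0$ vanishes in a band around the regression plane. MFS needs none of these assumptions. On the other hand, HDS is far cheaper, and its assumptions allow signals that vanish relative to $\sigma$.

For a clean majority, Chen et al. (2021) and Diakonikolas, Park and Tzamos (2021) give efficient regression methods under essentially arbitrary designs. Diakonikolas et al. (2026) find the minimax rate in (1.1) for Gaussian designs, and give evidence that efficient methods cannot remove a bias proportional to $\sigma$. These results stop at a clean fraction of one half.

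For a clean minority, the closest results concern list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020; Ivkov and Kothari, 2022). They also allow contaminated features. However, they require certifiably anti-concentrated designs and a sample size polynomial in $p$. Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) prove a statistical query bound corresponding to $p^{\Omega(1/\sqrt\alpha)}$ observations for dense coefficients. Our lower bound concerns the number of queries, holds at constant sparsity, and has a matching upper bound.

Several of our tools are known.

- Exponential weighting and greedy sparse approximation are used as in Kivinen and Warmuth (1997) and Jones (1992).
- Deducing screening from a bound on total progress follows the analysis of forward regression by Wang (2009).
- The score comes from the Christoffel bound on the mass of an atom with prescribed moments (Akhiezer, 1965).
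- Quadrature was used for statistical query bounds by Diakonikolas et al. (2017), and the moment problem was linked to limited independence by Benjamini et al. (2012). The query count is the usual one for parities (Kearns, 1998).
- The decoding in Theorem 3 is in the spirit of Goldreich and Levin (1989).

## 3 The implementation details and the final algorithm for MFS

Let $\mathcal M=\{j:\beta_j^*\ne0\}$ and $z=\boldsymbol x^{\mathrm T}\boldsymbol\beta^*$, and write $\mathbb N(\cdot)$ for cardinality. We use the following conditions.

**C1.** The pairs $(\boldsymbol x_i,c_i)$, $i=1,\ldots,n$, are i.i.d., with $c_i\in\{0,1\}$ and $P(c_i=1|\boldsymbol x_i)\ge\alpha$. Whenever $c_i=1$, we have $|y_i-\boldsymbol x_i^{\mathrm T}\boldsymbol\beta^*|\le\nu$.

**C2.** $\|\boldsymbol x\|_\infty\le d$ and $\|\boldsymbol\beta^*\|_1\le R$.

The $c_i$ are not observed. Subject to C1, the responses may be chosen after seeing the entire sample. Model (1.1) satisfies C1 with $\alpha=\pi_1P(|N(0,\sigma^2)|\le\nu)$. Put

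$$N=\lfloor1/\alpha\rfloor,\qquad\gamma=(N+1)\alpha-1\in(0,\alpha],\qquad q=\begin{cases}1,&N=1,\\2N,&N\ge2.\end{cases}$$

Let $\mathcal P_l$ denote the real polynomials of degree at most $l$. For $N\ge2$, the *conditional spread* $\tau_j$ is the largest $\tau\ge0$ such that, almost surely,

$$\tau^2E[f'(x_j)^2|\boldsymbol x_{-j}]\le E[f(x_j)^2|\boldsymbol x_{-j}]\quad\text{for all }f\in\mathcal P_N.\tag{3.2}$$

It measures how far $x_j$ is from taking only $N$ values once the other features are known. For $N=1$, let $\tau_j$ be the largest $\tau$ such that, almost surely, $E[|x_j-c|\mid\boldsymbol x_{-j}]\ge\tau$ for all $c$.

Fix a signal level $b$ with

$$0<b\le dR,\qquad b\ge4\nu/\gamma.\tag{3.3}$$

The target of screening is $\mathcal M_b=\{j:\tau_j|\beta_j^*|\ge b\}$.

**Forecasts.** Let $\Lambda=dR$. For a polynomial $g(z)=\sum_lg_l(z/\Lambda)^l$, put $|g|_1=\sum_l|g_l|$. This norm is submultiplicative. A vector $\boldsymbol u\in[-1,1]^q$ defines a linear functional on $\mathcal P_q$ by
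$$\mu_{\boldsymbol u}(g)=g_0+\sum_{l=1}^qg_lu_l.$$
Let $\tilde{\boldsymbol x}=(\boldsymbol x,-\boldsymbol x)/d$. An *atom* is a tuple $a\in\{1,\ldots,2p\}^q$, with associated map
$$\Phi_a(\boldsymbol x)=(\tilde x_{a_1},\ \tilde x_{a_1}\tilde x_{a_2},\ \ldots,\ \tilde x_{a_1}\cdots\tilde x_{a_q}).$$
There are $M=(2p)^q$ atoms. A *forecast* is an average of $k$ such maps, so it involves at most $qk$ features.

**Scores.** A *score* is a measurable family of polynomials $g_{\boldsymbol u,y}\in\mathcal P_q$ with $|g_{\boldsymbol u,y}|_1\le1$. To define ours, multiply $y$, $\boldsymbol\beta^*$, $R$, $\nu$ and $b$ by $2/b$. In these units, $b=2$, $\Lambda\ge2$ and $\nu\le\gamma/2$. Set
$$\Gamma=9(3\Lambda)^q,\qquad\epsilon=\gamma/(6N\Gamma).$$

For $N=1$, take $g_{u,y}(z)=\operatorname{sign}(y-\Lambda u)\,z/\Lambda$.

For $N\ge2$, call $\boldsymbol u$ *smooth* if $\mu_{\boldsymbol u}(f^2-f'^2)\ge0$ for all $f\in\mathcal P_N$. This is decided by an eigenvalue problem of size $N+1$. If $\boldsymbol u$ is not smooth, choose a violating $f$ with $|f|_1=1$ and take

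$$g_{\boldsymbol u,y}=(f^2-f'^2)/N^2.\tag{3.4}$$

If $\boldsymbol u$ is smooth, Lemma 2 shows that $\mu_{\boldsymbol u}(fg)$ is an inner product on $\mathcal P_N$. Let $\mathbf p(z)\in\mathbb R^{N+1}$ be the vector of its orthonormal polynomials, and take

$$g_{\boldsymbol u,y}(z)=\frac1{3\Gamma}\left[\frac{\{\mathbf p(y)^{\mathrm T}\mathbf p(z)\}^2}{\|\mathbf p(y)\|_2^2}-\alpha\Big(1-\frac\gamma4\Big)\|\mathbf p(z)\|_2^2\right].\tag{3.5}$$

The response enters (3.5) only through a nonnegative term whose value under $\mu_{\boldsymbol u}$ is the same for every $y$. This limits the effect of a contaminated response.

**Algorithm 1** The computing process for MFS

> **input:** Data $\{y_i,\boldsymbol x_i\}_{i=1}^n$ and $\alpha,d,R,b$.
>
> Set $\eta=\epsilon/4$, $k=\lceil4q/\eta^2\rceil$ and $T=\lceil8\eta^{-2}\log M\rceil$. Let $\theta_1$ be uniform on the atoms.
>
> **for** $t=1,\ldots,T$ **do**
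>
> 1. *Screening step.* Put $\bar{\boldsymbol u}_t=\sum_a\theta_t(a)\Phi_a$. For $l=1,\ldots,k$, choose an atom $a^{(l)}$ minimizing
> $$\frac1n\sum_{i=1}^n\Big\|\sum_{s\le l}\{\Phi_{a^{(s)}}(\boldsymbol x_i)-\bar{\boldsymbol u}_t(\boldsymbol x_i)\}\Big\|_2^2.$$
> Let $\boldsymbol u_t=k^{-1}\sum_l\Phi_{a^{(l)}}$, and let $\mathcal A_t$ be the set of features in these atoms.
> 2. *Scoring step.* For every atom, compute $\ell_t(a)=n^{-1}\sum_i\mu_{\Phi_a(\boldsymbol x_i)}(g_{\boldsymbol u_t(\boldsymbol x_i),y_i})$. Update $\theta_{t+1}(a)\propto\theta_t(a)\exp\{\eta\ell_t(a)/2\}$.
>
> **end for**
>
> **output:** $\hat{\mathcal M}=\{j:j\in\mathcal A_t\text{ for at least }\epsilon T/5\text{ values of }t\}$.

Operation counts refer to real arithmetic. An exponential, or an eigenvalue problem whose size depends only on $\alpha$, counts as one operation.

## 4 Theoretical results

A *statistical query* of tolerance $\varrho$ specifies a function $h(\boldsymbol x,y)\in[-1,1]$ and receives any number within $\varrho$ of its expectation (Kearns, 1998). Queries may be randomized and adaptive. They model procedures that use the data through averages.

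**Theorem 1.** *Assume C1, C2 and (3.3), and let $\delta\in(0,1)$. There is a constant $C$, depending only on $\alpha$, such that if*
$$n\ge C(dR/b)^{4q}\log(2p/\delta),$$
*then Algorithm 1 uses at most $Cn^2p^q$ operations and satisfies*
$$P(\mathcal M_b\subset\hat{\mathcal M})\ge1-\delta,\qquad\mathbb N(\hat{\mathcal M})\le C(dR/b)^{3q}.$$
*For i.i.d. observations, the inclusion and the size bound also hold when the sample is replaced by $C(dR/b)^{4q}p^q\log(2p)$ statistical queries of tolerance $C^{-1}(dR/b)^{-4q}$.*

In particular, suppose that $\alpha$ is fixed, $\mathcal M_b=\mathcal M$, $\log p=O(n^a)$ and $dR/b=O(n^\kappa)$ with $a+4q\kappa<1$. Then MFS has the sure screening property and retains $o(n)$ features. The theorem also allows any number of weak nonzero coefficients outside $\mathcal M_b$.

The next theorem shows that the exponent $q$ cannot be reduced.

**Theorem 2.** *Suppose that $1/\alpha$ is not an integer. There are positive constants $m,b,\sigma,C$, depending only on $\alpha$, with the following property. For each $p\ge m$ and each $S\subset\{1,\ldots,p\}$ of size $m$, there is a law $P_S$ of the form (1.1) that satisfies C1, C2 and (3.3) with $d=N$, $R=m$ and $\mathcal M=\mathcal M_b=S$. Moreover:*

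*(i) There is a law $P_0$, under which the features are i.i.d. and independent of $y$, such that $(\boldsymbol x_U,y)$ has the same distribution under $P_S$ and $P_0$ whenever $\mathbb N(U\cap S)<q$.*

*(ii) Let $S$ be uniformly random. For any algorithm that makes $V$ queries of tolerance $\varrho$ and retains at most $p/2$ features, there are valid answers under which*
$$P(S\subset\hat{\mathcal M})\le\tfrac12+CV\varrho^{-2}p^{-q}.$$

Part (i) rules out every utility based on the response and fewer than $q$ features, even with unlimited data. For $\alpha<1/2$, this includes the robust marginal utilities of Li et al. (2012) and Mai and Zou (2015). Part (ii) and Theorem 1 determine the query complexity up to a factor $\log p$, for these fixed model constants and a sufficiently small constant tolerance. Part (ii) is not a lower bound for unrestricted algorithms.

Under a stronger design condition, the retained set can be reduced to its smallest possible size.

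**C3.** For every $j$, the conditional density of $x_j$ given $\boldsymbol x_{-j}$ exists and is at most $D/d$, where $D\ge1$.

**Theorem 3.** *Assume C1–C3, $\nu>0$ and $\mathcal M\ne\emptyset$. There is a constant $C$, depending only on $\alpha$ and $D$, such that the following holds. If*
$$\min_{j\in\mathcal M}|\beta_j^*|\ge C\nu/d,\qquad n\ge C(dR/\nu)^C\log(2p/\delta),$$
*then a randomized algorithm, given $\alpha,\nu,d,R,D,\delta$, returns at most $N$ vectors using at most $Cn^2p^q$ operations. With probability at least $1-\delta$, one of them has support exactly $\mathcal M$ and satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_\infty\le C\nu/(2d)$.*

Given a bound $m\ge\mathbb N(\mathcal M)$, the union of the returned supports of size at most $m$ is a sure screening set with at most $Nm$ features.

The constants and the powers of $dR/b$ and $dR/\nu$ are large, and we do not claim that they are optimal. The designs in Theorem 2 are discrete, so that theorem does not give the best order under C3. The best order at $\alpha=1/2,1/3,\ldots$ also remains open.

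## 5 Examples

**Example 1. Designs that are covered.** Let $\boldsymbol x=\boldsymbol x^0+\boldsymbol e$, where $\boldsymbol x^0$ is any bounded random vector and $\boldsymbol e$ is independent of it with i.i.d. uniform coordinates. Then C3 holds, regardless of the dependence in $\boldsymbol x^0$. Theorem 1 also covers discrete features. If $\alpha>1/3$ and $x_j$ takes the values $0,1,2$ with conditional probabilities bounded below, then $\tau_j$ is bounded below.

**Example 2. The role of the conditions.**

(2a) Let the features and the response be i.i.d. uniform on $N$ values. Every coordinate vector then satisfies C1 with $\nu=0$, so screening is impossible. A spread condition is therefore needed. Karmalkar et al. (2019) use a similar example.

(2b) Let $y=0$. Every vector with one nonzero entry of size $\nu/d$ satisfies C1. A signal of the order of the noise level is therefore needed under C1.

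(2c) Consider an equal mixture of $N$ regressions with disjoint supports of size $m$. Each component satisfies C1. Thus $N$ candidates and $Nm$ retained features cannot be improved.

**Example 3. Independent features.** Let the features be i.i.d. uniform on $[0,1]$, and let $z$ be the sum of $N$ of them. Let $y$ be the fractional part of $z$ plus an independent uniform element of $\{0,\ldots,N-1\}$. Then $P(y=z|\boldsymbol x)=1/N\ge\alpha$, while $y$ is independent of any set of features that omits a relevant one. Hence order at least $N$ is needed even for independent continuous features.

## 6 Proofs

### 6.1 Proof of Theorem 1

We first establish two lemmas. For a given score, define
$$W(\boldsymbol u,z,y)=g_{\boldsymbol u,y}(z)-\mu_{\boldsymbol u}(g_{\boldsymbol u,y}),$$
which lies in $[-2,2]$ for $|z|\le\Lambda$. Put
$$W_1=\inf_{|y-z|\le\nu}W,\qquad W_0=\inf_yW,\qquad\underline W=\alpha W_1+(1-\alpha)W_0.$$

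**Lemma 1.** *Assume C1 and C2. Run the loop of Algorithm 1 with any degree $q$, any score and any $\eta\in(0,1)$. If $n\ge8\eta^{-2}\{k\log M+\log(1/\delta)\}$, then with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^TE\,\underline W(\boldsymbol u_t(\boldsymbol x),z)\le2\eta,\tag{6.6}$$

*where the expectation is over a new $\boldsymbol x$ with the forecasts held fixed. The same holds if the loop is restricted to a data-dependent set of features containing $\mathcal M$. For i.i.d. observations, (6.6) also holds if averages are replaced by queries of tolerance $1/(8k^2)$.*

**Proof of Lemma 1.** By C2, there is a probability vector $\omega$ with $z/\Lambda=\sum_j\omega_j\tilde x_j$. Any unused mass is split equally between a feature and its negative. With $\theta^*=\omega^{\otimes q}$, we have
$$g(z)=\sum_a\theta^*(a)\mu_{\Phi_a(\boldsymbol x)}(g)\quad\text{for all }g\in\mathcal P_q.$$
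Since $|\ell_t|\le1$, Hoeffding's lemma gives
$$\mathrm{KL}(\theta^*\|\theta_{t+1})\le\mathrm{KL}(\theta^*\|\theta_t)-\frac\eta2\langle\theta^*-\theta_t,\ell_t\rangle+\frac{\eta^2}8.$$
Summing over $t$ yields

$$\frac1T\sum_t\langle\theta^*-\theta_t,\ell_t\rangle\le\frac{2\log M}{\eta T}+\frac\eta4\le\frac\eta2.\tag{6.7}$$

The $t$th term on the left is the sample mean of $g(z)-\mu_{\bar{\boldsymbol u}_t(\boldsymbol x)}(g)$, where $g=g_{\boldsymbol u_t(\boldsymbol x),y}$.

In the screening step, drawing the next atom from $\theta_t$ would increase the criterion by at most $q$ in expectation, because the cross term has mean zero. The minimizing atom does at least as well. Hence the sample mean of $\|\boldsymbol u_t-\bar{\boldsymbol u}_t\|_2$ is at most $\sqrt{q/k}\le\eta/2$. Since $|\mu_{\boldsymbol u}(g)-\mu_{\bar{\boldsymbol u}}(g)|\le\|\boldsymbol u-\bar{\boldsymbol u}\|_2$, (6.7) gives

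$$\frac1{Tn}\sum_{t,i}W(\boldsymbol u_t(\boldsymbol x_i),z_i,y_i)\le\eta.\tag{6.8}$$

For a fixed forecast, the $i$th summand is at least $c_iW_1+(1-c_i)W_0$. These lower bounds do not involve the responses. They are i.i.d. in $[-2,2]$, and their mean is at least $E\underline W$ because $W_1\ge W_0$. By Hoeffding's inequality, their average falls below $E\underline W-\eta$ with probability at most $\exp(-n\eta^2/8)$. A union bound over the at most $M^k$ forecasts, together with (6.8), proves (6.6). This event is uniform over forecasts, so it also covers the restricted loop.

In the query version, the screening criterion averages a function bounded by $4qk^2$. It is therefore known to within $q/2$, and each greedy choice increases it by at most $2q$. The approximation error is then at most $\eta/\sqrt2$. After the estimates of $\ell_t$ are clipped to $[-1,1]$, the bound (6.7) increases by at most $1/(4k^2)$. The total is below $2\eta$, and $EW\ge E\underline W$ by C1. ■

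**Lemma 2.** *Let $N\ge2$, and let $\boldsymbol u$ be smooth. Then $|f|_1^2\le\Gamma\mu_{\boldsymbol u}(f^2)$ for every $f\in\mathcal P_N$.*

**Proof of Lemma 2.** Write $\mu=\mu_{\boldsymbol u}$. Applying smoothness to successive derivatives gives
$$0=\mu\{(f^{(N+1)})^2\}\le\mu\{(f^{(l)})^2\}\le\mu(f^2)=:s^2.$$
Thus the quadratic form is positive semidefinite, and the Cauchy–Schwarz inequality gives $|\mu(f^{(l)})|\le s$. With $u_0=1$,
$$\Lambda^l\mu(f^{(l)})=\sum_{i\ge l}\frac{i!\,f_i\,u_{i-l}}{(i-l)!}.$$
Hence $v_l=l!|f_l|$ satisfies $v_l\le\Lambda^Ns+\sum_{i>l}v_i/(i-l)!$. Since $2(e^{1/3}-1)<1$, downward induction gives $v_l\le2\cdot3^{N-l}\Lambda^Ns$. Therefore $|f|_1\le2e^{1/3}(3\Lambda)^Ns\le3(3\Lambda)^Ns$. ■

**Proof of Theorem 1.** Work in the units with $b=2$. We first check that $|g_{\boldsymbol u,y}|_1\le1$. For (3.4), this follows from $|f'|_1\le N/\Lambda\le N/2$. For (3.5), Lemma 2 bounds the norm of the bracket by $\Gamma\{1+\alpha(N+1)\}\le3\Gamma$.

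Fix $j\in\mathcal M_b$ and a forecast that does not involve $x_j$. We claim that

$$E[\underline W(\boldsymbol u(\boldsymbol x),z)\mid\boldsymbol x_{-j}]\ge\epsilon.\tag{6.9}$$

Given $\boldsymbol x_{-j}$, the vector $\boldsymbol u=\boldsymbol u(\boldsymbol x)$ is fixed. There are three cases.

**Case 1: $N=1$.** We have $\Lambda W_1\ge|z-\Lambda u|-2\nu$ and $\Lambda W_0\ge-|z-\Lambda u|$. Thus $\Lambda\underline W\ge\gamma|z-\Lambda u|-\gamma$. The conditional mean of $|z-\Lambda u|$ is at least $\tau_j|\beta_j^*|\ge2$. The left side of (6.9) is therefore at least $\gamma/\Lambda\ge\epsilon$.

**Case 2: $N\ge2$ and $\boldsymbol u$ is not smooth.** By (3.2),
$$E[f'(z)^2|\boldsymbol x_{-j}]\le\tfrac14E[f(z)^2|\boldsymbol x_{-j}]\quad\text{for all }f\in\mathcal P_N.$$
The conditional moments of $z/\Lambda$ thus form a smooth vector. For the polynomial $f$ in (3.4), Lemma 2 gives $E[f(z)^2|\boldsymbol x_{-j}]\ge1/\Gamma$. Since $\mu_{\boldsymbol u}(f^2-f'^2)<0$, the left side of (6.9) is at least $3/(4N^2\Gamma)$. This exceeds $\epsilon$ because $\gamma\le1/N$.

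**Case 3: $N\ge2$ and $\boldsymbol u$ is smooth.** Differentiation has norm at most one for the inner product defined by $\mu_{\boldsymbol u}$. Hence $\mathbf p'=\mathbf D\mathbf p$ for a matrix with $\|\mathbf D\|_2\le1$. The curve $\mathbf p/\|\mathbf p\|_2$ therefore has speed at most one on the sphere. For $|y-z|\le\nu$, the angle between $\mathbf p(y)$ and $\mathbf p(z)$ is at most $\nu$, so
$$\frac{\{\mathbf p(y)^{\mathrm T}\mathbf p(z)\}^2}{\|\mathbf p(y)\|_2^2}\ge(1-\nu^2)\|\mathbf p(z)\|_2^2\ge\Big(1-\frac\gamma4\Big)\|\mathbf p(z)\|_2^2.$$
For all other $y$, the left side is nonnegative. It follows that
$$\alpha\inf_{|y-z|\le\nu}g_{\boldsymbol u,y}(z)+(1-\alpha)\inf_yg_{\boldsymbol u,y}(z)\ge0.$$
On the other hand, orthonormality gives, for every $y$,
$$3\Gamma\mu_{\boldsymbol u}(g_{\boldsymbol u,y})=1-(1+\gamma)(1-\gamma/4)\le-\gamma/2.$$
Thus $\underline W\ge\gamma/(6\Gamma)\ge\epsilon$ for every $z$. This proves (6.9).

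Let $s_j$ be the fraction of iterations with $j\in\mathcal A_t$. On the event of Lemma 1, simultaneously for all $j\in\mathcal M_b$,
$$(1-s_j)\epsilon-2s_j\le2\eta=\epsilon/2.$$
Hence $s_j\ge\epsilon/5$ and $j\in\hat{\mathcal M}$. Since $\sum_js_j\le qk$, we always have $\mathbb N(\hat{\mathcal M})\le5qk/\epsilon$.

Up to constants depending on $\alpha$, the quantity $\epsilon^{-1}$ equals $(dR/b)^q$, while $k$ and $T$ have orders $\epsilon^{-2}$ and $\epsilon^{-2}\log(2p)$. This gives the stated sample size, model size and tolerance. The loop computes $T(k+1)M$ averages, each in $O(n)$ operations, and $Tk=O(n)$. ■

### 6.2 Proof of Theorem 2

The main step is the following finite construction.

**Lemma 3.** *Let $N\ge2$ and $\alpha'<1/N$. There are an integer $m$ and a finitely supported law of $(\boldsymbol v,y)\in\{0,\ldots,N\}^m\times\mathbb R$ such that:*

*(a) $\boldsymbol v$ has full support;*

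*(b) $P(y=\sum_jv_j\mid\boldsymbol v)\ge\alpha'$;*

*(c) given $y$, any $2N-1$ coordinates of $\boldsymbol v$ are i.i.d. uniform.*

**Proof of Lemma 3.** Throughout, "moments" means moments of total degree at most $2N-1$.

*Reduction to moments.* Let $n_a$ count the coordinates of $\boldsymbol v$ equal to $a$. Define the type $\boldsymbol t=(\sum_jv_j,n_2,\ldots,n_N)$, a unimodular transformation of $(n_1,\ldots,n_N)$. Under the uniform law, $\boldsymbol t$ is a sum of $m$ bounded i.i.d. vectors with mean $\boldsymbol c$ and nonsingular covariance $\mathbf L\mathbf L^{\mathrm T}$, where $\mathbf L$ is lower triangular. Let $B_m$ be the resulting law of the standardized type
$$\boldsymbol g=m^{-1/2}\mathbf L^{-1}(\boldsymbol t-m\boldsymbol c).$$
Its moments converge to those of $N(\boldsymbol0,\mathbf I_N)$, and $g_1$ is the standardized sum. We express $y$ on the same scale as $g_1$.

Given $(\boldsymbol g,y)$, we will draw $\boldsymbol v$ uniformly from the vectors of that type. The probability of a specified pattern on $2N-1$ coordinates is then a polynomial of degree at most $2N-1$ in $\boldsymbol g$. It therefore suffices to find finitely many nonnegative measures $\rho_y$ on the types, each with moments proportional to those of $B_m$, such that

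$$\rho_{g_1}(\boldsymbol g)\ge\alpha'\sum_y\rho_y(\boldsymbol g)>0\quad\text{for every type }\boldsymbol g.\tag{6.10}$$

The joint law of $(\boldsymbol g,y)$ is then taken proportional to $\rho_y(\boldsymbol g)$.

For $\boldsymbol g\in\mathbb R^N$, let $[\boldsymbol g]$ be the standardization of $\lfloor m\boldsymbol c+\sqrt m\,\mathbf L\boldsymbol g\rfloor$. For fixed $\boldsymbol g$ and large $m$, this is an attainable type. It converges to $\boldsymbol g$, and its first coordinate depends only on $g_1$.

*Correcting small errors.* Let $\mathrm{He}_l$ be the monic Hermite polynomials. The polynomial $\mathrm{He}_N-\mathrm{He}_{N-1}$ has $N$ distinct real zeros. They carry a probability measure with positive weights and the standard Gaussian moments through degree $2N-2$ (Akhiezer, 1965, Chapter 1). Its reflection is carried by the zeros of $\mathrm{He}_N+\mathrm{He}_{N-1}$. The two supports are disjoint, since consecutive Hermite polynomials have no common zero.

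Name these measures $\lambda_\pm$ so that their moments of degree $2N-1$ are $\pm\kappa$, with $\kappa\ge0$. Then $\lambda=(\lambda_++\lambda_-)/2$ has $2N$ support points and Gaussian moments through degree $2N-1$.

Let $\mathcal G$ be the support of $\lambda^{\otimes N}$. No nonzero polynomial of degree at most $2N-1$ vanishes on this grid. The map from signed measures on $\mathcal G$ to moment vectors is therefore onto. By continuity, two facts hold for all large $m$:

- The corresponding map on $[\mathcal G]$ has a uniformly bounded right inverse.
- Some measure on $[\mathcal G]$, with weights uniformly bounded below, has the moments of $B_m$.

Define the *defect* of a measure $\rho$ as the distance between its moment vector and that of $\rho(\mathbb R^N)B_m$. Use the right inverse to cancel this difference, and add a multiple of the positive measure to make the correction nonnegative. This shows that a defect $\Delta$ can be removed by adding a nonnegative measure on $[\mathcal G]$ of mass at most $C_0\Delta$. The constant $C_0$ depends only on $N$.

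*An approximate solution.* For large $A$ and $H$, define measures on the line by
$$\rho_y=\lambda_\pm+\kappa H^{1-2N}\delta_{\mp H}\quad(y\in\operatorname{supp}\lambda_\pm),\qquad\rho_H=\rho_{-H}=AH^{1-2N}(\delta_H+\delta_{-H}).$$
Each has zero moment of degree $2N-1$. For fixed $A$, its lower moments differ by $O(1/H)$ from those of a Gaussian measure of the same mass. Take the product of each measure with $\lambda^{\otimes(N-1)}$.

At a point of $\mathcal G$, the ratio $\rho_{g_1}(\boldsymbol g)/\sum_y\rho_y(\boldsymbol g)$ equals $1/N>\alpha'$. It remains at least $\alpha'$ after adding total mass at most some $\delta_0>0$, which depends only on $N$ and $\alpha'$. At a support point with $g_1=\pm H$, the ratio equals $A/(2A+N\kappa)$. Since $\alpha'<1/2$, we may fix $A$ so that this exceeds $\alpha'$.

Now choose $H$ large and then $m$ large, and round all points and labels by $[\cdot]$. Distinct points and labels remain distinct, and the sum of the defects is below $\delta_0/(2C_0)$. For every attainable type $\boldsymbol g$, add a small positive mass at $\boldsymbol g$ to $\rho_{g_1}$, creating that measure if necessary. This gives full support and cannot decrease the ratios. If the masses are small enough, the total defect stays below $\delta_0/C_0$.

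Finally, remove each defect as above. The added mass is at most $\delta_0$ and lies on $[\mathcal G]$, so (6.10) holds. ■

**Proof of Theorem 2.** If $N\ge2$, choose $\alpha'\in(\alpha,1/N)$ and apply Lemma 3. If $N=1$, take $m=1$, $\alpha'=1$ and $y=v_1$ uniform on $\{0,1\}$.

Set $\boldsymbol x_S=\boldsymbol v$, and let the remaining features be independent and uniform on $\{0,\ldots,N\}$. Let $\boldsymbol\beta^*$ be the indicator vector of $S$. Add independent $N(0,\sigma^2)$ noise to $y$. The resulting law $P_S$ has the form (1.1) with $\pi_1=\alpha'$.

There are finitely many conditional laws of a relevant feature, and each has $N+1$ support points. Hence $b=\min_{j\in S}\tau_j$ lies in $(0,N]$. Put $\nu=\gamma b/4$, and choose $\sigma$ so that $\alpha'P(|N(0,\sigma^2)|\le\nu)\ge\alpha$. The stated conditions now hold. Let $P_0$ have uniform features and an independent response with the same marginal law. Part (i) follows from Lemma 3(c), and is immediate when $q=1$.

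For (ii), the likelihood ratio $L_S=dP_S/dP_0$ is at most $(N+1)^m$, so $E_0(L_S-1)^2\le(N+1)^m$. For a query $h$, take the orthogonal Hoeffding decomposition $h=\sum_Uh_U$ in the features, conditionally on $y$, under $P_0$. By (i), $L_S-1$ has components only for $U\subset S$ with $\mathbb N(U)\ge q$. Thus
$$(E_Sh-E_0h)^2\le(N+1)^m\sum_{U\subset S,\ \mathbb N(U)\ge q}E_0h_U^2.$$
A fixed set of size at least $q$ lies in $S$ with probability at most $(m/p)^q$, and $\sum_UE_0h_U^2\le1$. By Markov's inequality, $E_0h$ is an invalid answer with probability at most $(N+1)^m\varrho^{-2}(m/p)^q$.

Let the oracle answer $E_0h$ whenever this is valid. Fix the randomness of the algorithm, and consider the run in which every answer is $E_0h$. Its queries and output do not depend on $S$, so its output contains $S$ with probability at most $1/2$. The actual run differs from it with probability at most $V(N+1)^m\varrho^{-2}(m/p)^q$. ■

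### 6.3 Proof of Theorem 3

After screening, we can use moments of higher degree without raising the power of $p$. In the next two lemmas, $\mu$ is a linear functional on $\mathcal P_{2r-2}$ with $\mu(1)=1$ and $\mu(f^2)>0$ for every nonzero $f\in\mathcal P_{r-1}$. Let $\mathbf p=(p_0,\ldots,p_{r-1})^{\mathrm T}$ be its orthonormal polynomials. Put $K=\|\mathbf p\|_2^2$, so that $K\ge1$ and $\mu(K)=r$. For any polynomial $g$, write
$$\bar g(z)=\frac12\int_{z-1}^{z+1}g(v)\,dv.$$

The first lemma is a known representation (see Simon, 2007). We include its short proof.

**Lemma 4.** *There is a complex polynomial $F$ of degree $r$, with zeros $\zeta_1,\ldots,\zeta_r$ in the open upper half-plane, such that*
$$\mu(g)=\frac1\pi\int_{\mathbb R}\frac{g(z)}{|F(z)|^2}\,dz\quad(g\in\mathcal P_{2r-2}),\qquad K=|F|^2\sum_{j=1}^rw_j,$$
*where $w_j(z)=\operatorname{Im}\zeta_j/|z-\zeta_j|^2$.*

**Proof of Lemma 4.** Let $\mathbf J$ be the symmetric tridiagonal matrix of the three-term recurrence, with its last diagonal entry set to zero. Let $\mathbf e$ be the last coordinate vector, and put $\mathbf A=\mathbf J+i\mathbf e\mathbf e^{\mathrm T}$. The recurrence gives $(z-\mathbf A)\mathbf p(z)=F(z)\mathbf e$ for a polynomial $F$. By Cramer's rule and $p_0=1$, $F$ is a nonzero multiple of $\det(z-\mathbf A)$.

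An eigenvector of $\mathbf A$ has a nonzero last entry, since the entries adjacent to the diagonal are nonzero. For a unit eigenvector, the squared modulus of that entry equals the imaginary part of the eigenvalue. All zeros of $F$ thus lie in the upper half-plane. For real $z$,
$$\frac{\mathbf p\mathbf p^{\mathrm T}}{|F|^2}=(z-\mathbf A)^{-1}\mathbf e\mathbf e^{\mathrm T}(z-\mathbf A^*)^{-1}=\frac{(z-\mathbf A)^{-1}-(z-\mathbf A^*)^{-1}}{2i}.$$
Taking traces gives the formula for $K$. The right side integrates to $\pi\mathbf I$. Since the products $p_lp_{l'}$ span $\mathcal P_{2r-2}$, the formula for $\mu$ follows. ■

**Lemma 5.** *There are $r$ and $C$, depending only on $\alpha$, such that from any $\mu$ as above one can compute one of the following.*

*(a) Nonnegative polynomials $Q$ and $Q_y$, $y\in\mathbb R$, in $\mathcal P_{2r-2}$, with*
$$Q_y\ge Q\text{ on }[y-2,y+2],\qquad\mu(Q_y)\le\alpha\mu(Q)-1,\qquad\mu(Q)\le C.$$

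*(b) A set $L$ of at most $N$ real numbers such that $\operatorname{dist}(z,L)^2\le C\bar K(z)$ for all real $z$.*

**Proof of Lemma 5.** Put $h=\lceil4/\gamma\rceil$, $J_0=(N+1)h$ and $r=2^NJ_0$. Let $B>2$ be a large constant, chosen below. A *disc* means a closed disc of radius $B$ with a real center.

Greedily build $J\subset\{1,\ldots,r\}$ so that no disc contains more than $h$ of the zeros indexed by $J$. Stop when $J$ has $J_0$ elements or cannot be enlarged.

**Case 1: $\mathbb N(J)=J_0$.** Given $y$, let $J'=\{j\in J:|\zeta_j-y|>B\}$, which is nonempty. Let $\varphi$ be a continuous argument of $\prod_{j\in J'}(z-\zeta_j)$ on the real line, so that $\varphi'=\sum_{j\in J'}w_j$. Define
$$k_y(z)=\frac{\sin^2\{\varphi(z)-\varphi(y)\}}{(z-y)^2\varphi'(y)},$$
$$Q=\Big(1-\frac1h\Big)|F|^2\sum_{j\in J}w_j,\qquad Q_y=|F|^2\Big(k_y+\sum_{j\in J\setminus J'}w_j\Big).$$
The function $\prod_{j\in J'}|z-\zeta_j|\cdot\sin\{\varphi(z)-\varphi(y)\}$ is a real polynomial of degree at most $\mathbb N(J')$ that vanishes at $y$. Hence $Q$ and $Q_y$ are nonnegative elements of $\mathcal P_{2r-2}$.

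On $[y-2,y+2]$, the function $\varphi'$ is at most $J_0/(B-2)$ and varies by a factor of at most $\{(B+2)/(B-2)\}^2$. Thus $k_y/\varphi'\to1$ on this interval as $B\to\infty$, uniformly in $y$ and the zeros. Fix $B$ so that the ratio is at least $1-1/h$. Then $Q_y\ge Q$ there.

Each $w_j$ integrates to $\pi$, and so does $k_y$. To see the latter, note that $\exp[2i\{\varphi(z)-\varphi(y)\}]$ extends to a finite Blaschke product $\Theta$ on the upper half-plane. The Poisson formula gives
$$\frac{\operatorname{Re}\{1-\Theta(y+is)\}}s=\frac1\pi\int\frac{2\sin^2\{\varphi(z)-\varphi(y)\}}{(z-y)^2+s^2}\,dz,$$
and the left side tends to $2\varphi'(y)$ as $s\downarrow0$. By Lemma 4,
$$\mu(Q_y)\le h+1,\qquad\alpha\mu(Q)=(1+\gamma)(h-1)\ge h+2.$$
This gives (a).

**Case 2: $\mathbb N(J)<J_0$.** Each zero outside $J$ lies in a disc containing $h$ zeros from $J$. Choose one such disc for each of these zeros, and take a maximal disjoint subfamily. It has at most $N$ members. Let $L$ be the set of their centers. Assign each zero outside $J$ to a center within distance $3B$.

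At least half of $[z-1,z+1]$ consists of points $v$ at distance at least $1/(2r)$ from every zero. Since $K\ge1$, it suffices to prove $\operatorname{dist}(v,L)^2\le CK(v)$ for such $v$. We may also assume $\operatorname{dist}(v,L)\ge6B$.

Order the centers by distance from $v$, and let $n_l$ be the number of zeros assigned to the $l$th center. Some $l$ satisfies
$$n_l>J_0+n_1+\cdots+n_{l-1}.$$
Otherwise $J_0+n_1+\cdots+n_l$ would at most double at each step, giving $r<2^NJ_0$.

Let $c$ be this center, and put $s=|v-c|$. We bound the ratio $|c-\zeta_j|/|v-\zeta_j|$ as follows:

- It is at most $6B/s$ for the $n_l$ zeros assigned to $c$.
- It is at most 3 for zeros assigned to later centers.
- It is at most $3rs$ for the remaining zeros, of which there are at most $n_l-2$.

Each term $|F|^2w_j$ of $K$ is a positive constant times the product of the squared distances to all zeros but one. Therefore
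$$1\le K(c)\le Cs^{-2(n_l-1)+2(n_l-2)}K(v)=Cs^{-2}K(v).$$
Since $s\ge\operatorname{dist}(v,L)$, this gives (b). ■

**Proof of Theorem 3.** Rescale so that $d=\nu=1$. Then $\Lambda$ is the original $dR/\nu$. All constants below depend only on $\alpha$ and $D$. We use four events, each with failure probability at most $\delta/4$.

**Step 1: screening.** The laws on $[-1,1]$ with density at most $D$ form a weakly compact set, and each gives positive mean square to every nonzero polynomial. Hence C3 implies $\tau_j\ge c>0$ when $N\ge2$. For $N=1$, it gives $\tau_j\ge1/(4D)$.

Theorem 1 with $b=4/\gamma$ therefore yields a set $\hat{\mathcal M}\supset\mathcal M$ whose size is polynomial in $\Lambda$. From now on, we use only these features.

**Step 2: locating $z$.** Put $\xi=1/\{24(N+1)^3\}$, and take $r$ from Lemma 5. Expanding about $z$ and using equivalence of norms gives a bound $\Gamma_1=C\Lambda^{2r-2}$ such that
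$$|f|_1^2\le\Gamma_1\overline{f^2}(z)\qquad(f\in\mathcal P_{r-1},\ |z|\le\Lambda).$$
Also, $|\bar g|_1\le2^{2r-2}|g|_1$ on $\mathcal P_{2r-2}$.

For $\boldsymbol u\in[-1,1]^{2r-2}$, let $\mu(g)=\mu_{\boldsymbol u}(\bar g)$. If some $f\in\mathcal P_{r-1}$ has $\sum_lf_l^2=1$ and $\mu(f^2)<1/(2\Gamma_1)$, put $g=2\Gamma_1f^2$. Otherwise apply Lemma 5. Put $g=Q_y-\alpha Q$ in case (a), and $g=\xi K/r$ in case (b). Let $L(\boldsymbol u)$ be the set from case (b), and let it be empty in the other cases.

Whenever Lemma 5 is applied, we have $|f|_1^2\le2r\Gamma_1\mu(f^2)$ for all $f\in\mathcal P_{r-1}$. A nonnegative polynomial in one variable is a sum of squares. Hence, in all cases, $\bar g/(C_1\Gamma_1)$ is a score for a suitable constant $C_1$. By construction,
$$C_1\Gamma_1\underline W(\boldsymbol u,z)\ge\begin{cases}1,&L(\boldsymbol u)=\emptyset,\\ \xi\{\bar K(z)/r-1\},&L(\boldsymbol u)\ne\emptyset.\end{cases}$$

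Run the loop with this score and $\eta=\xi/(2C_1\Gamma_1)$. Write $L_t(\boldsymbol x)=L(\boldsymbol u_t(\boldsymbol x))$. For a uniform $t$ and a new $\boldsymbol x$, Lemma 1 gives
$$P(L_t=\emptyset)+\frac\xi rE[\bar K(z);L_t\ne\emptyset]\le2\xi.$$
By Markov's inequality and Lemma 5(b), there is a constant $\rho$ such that

$$P\{\operatorname{dist}(z,L_t(\boldsymbol x))>\rho\}\le3\xi.\tag{6.11}$$

**Step 3: estimating slopes.** Fix $(t,\boldsymbol x)$ and a retained feature $j$. Let $\boldsymbol x^{v}$ denote $\boldsymbol x$ with its $j$th entry replaced by $v$. Draw $G=\lceil12D\log(2/\xi)\rceil$ independent uniform probes $v\in[-1,1]$, and form the points $(v,s)$ with $s\in L_t(\boldsymbol x^v)$. Consider the at most $(GN)^2$ nonvertical lines through two of these points.

For each $\hat z\in L_t(\boldsymbol x)$, select the line whose value at $x_j$ is closest to $\hat z$, and record its slope. Record zero if there is no line. Doing this for all $j$ gives at most $N$ vectors. Call the vector belonging to the $\hat z$ closest to $z$ the *designated* vector. An empty list counts as a failure.

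We bound its error in coordinate $j$ for uniform $t$ and new $\boldsymbol x$. The true line $l^*(v)=(\boldsymbol x^v)^{\mathrm T}\boldsymbol\beta^*$ depends only on $\boldsymbol x_{-j}$. By (6.11) and Markov's inequality, except with probability $6\xi$, the set
$$\{v\in[-1,1]:\operatorname{dist}(l^*(v),L_t(\boldsymbol x^v))\le\rho\}$$
contains $x_j$ with conditional probability at least $1/2$. By C3, its Lebesgue measure is then at least $1/(2D)$.

Except with probability $\xi$, the probes hit both the leftmost and the rightmost third of this set. Those thirds are at least $1/(6D)$ apart. Some candidate line is then within $25D\rho$ of $l^*$ throughout $[-1,1]$. If also $|\hat z-z|\le\rho$, the selected line is within $27D\rho$ of $l^*$ at $x_j$.

Given $(t,\boldsymbol x_{-j})$, the candidate lines are independent of $x_j$. By C3, a line with slope error greater than $\kappa$ comes this close to $l^*$ at $x_j$ with probability at most $54D^2\rho/\kappa$. Take $\kappa=54(DGN)^2\rho/\xi$ and apply a union bound. The designated vector has error greater than $\kappa$ in coordinate $j$ with probability at most $6\xi+\xi+3\xi+\xi=11\xi$.

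For a fixed forecast and a fixed $j$, the failure probability over the probes is a function of $\boldsymbol x$ with values in $[0,1]$. Apply Hoeffding's inequality and a union bound over all forecasts and all $j$. Under the stated sample size, the failure probability is at most $12\xi$ when $\boldsymbol x$ is instead drawn uniformly from the observed rows.

Draw $n_0=\lceil6(N+1)^3\log(4p/\delta)\rceil$ independent trials in this way, and put $\eta_0=(N+1)^{-3}=24\xi$. By the Chernoff bound, with probability at least $1-\delta/4$, every coordinate of the designated vector is accurate to within $\kappa$ in more than $(1-\eta_0)n_0$ trials.

**Step 4: combining coordinates.** Call $s$ *supported* for coordinate $j$ if more than $(1-\eta_0)n_0$ trials contain a vector whose $j$th entry is within $\kappa$ of $s$. There cannot be $N+1$ supported values at pairwise distances greater than $2\kappa$, since some trial would then contain $N+1$ vectors. The closed $\kappa$-neighborhood of the supported values therefore has at most $N$ components, each of length at most $4N\kappa$. Call these components *cells*. The interval $[\beta_j^*-\kappa,\beta_j^*+\kappa]$ lies in one cell.

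Consider a choice of cells for the first $l$ retained coordinates. Call it *consistent* if, for every set of at most $(N+1)^2$ of these coordinates, more than $n_0N/(N+1)$ trials contain a vector lying in all the corresponding cells. By a union bound, the cells containing $\boldsymbol\beta^*$ are consistent.

There are at most $N$ consistent choices for each $l$. Indeed, given $N+1$ of them, select one coordinate distinguishing each pair. Some trial would match all $N+1$ choices on the selected coordinates, which requires $N+1$ vectors.

Consistency passes to initial segments, so the consistent choices can be enumerated one coordinate at a time. Return the vectors of cell midpoints, with zeros outside $\hat{\mathcal M}$. One of them is within $2N\kappa$ of $\boldsymbol\beta^*$ in every coordinate. Set to zero all entries of magnitude at most $2N\kappa$. If $C>4N\kappa$, that vector now has support exactly $\mathcal M$ and error at most $C/2$.

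The number of atoms in Step 2, the value of $1/\eta$, and the number of coordinate sets in Step 4 are all polynomial in $\Lambda$. For sufficiently large $C$, the stated sample size therefore suffices, and Steps 2–4 use $O(n^2)$ operations. ■

## Bibliography

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd.

Alfons, A., C. Croux, and S. Gelper (2013). Sparse least trimmed squares regression for analyzing high-dimensional large data sets. *The Annals of Applied Statistics 7*, 226–248.

Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012). On k-wise independent distributions and Boolean functions. *arXiv:1201.3261*.

Chen, S., F. Koehler, A. Moitra, and M. Yau (2021). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. *IEEE Symposium on Foundations of Computer Science*.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*.

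Diakonikolas, I., D. M. Kane, A. Pensia, T. Pittas, and A. Stewart (2021). Statistical query lower bounds for list-decodable linear regression. *arXiv:2106.09689*.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*.

Diakonikolas, I., J. Park, and C. Tzamos (2021). ReLU regression with Massart noise. *arXiv:2109.04623*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*, 849–911.

Goldreich, O. and L. A. Levin (1989). A hard-core predicate for all one-way functions. *ACM Symposium on Theory of Computing*.

Ivkov, M. and P. K. Kothari (2022). List-decodable covariance estimation. *arXiv:2206.10942*.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics 20*, 608–613.

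Karmalkar, S., A. R. Klivans, and P. K. Kothari (2019). List-decodable linear regression. *arXiv:1905.05679*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM 45*, 983–1006.

Kivinen, J. and M. K. Warmuth (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation 132*, 1–63.

Li, G., H. Peng, J. Zhang, and L. Zhu (2012). Robust rank correlation based screening. *The Annals of Statistics 40*, 1846–1877.

Mai, Q. and H. Zou (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *The Annals of Statistics 43*, 1471–1497.

Raghavendra, P. and M. Yau (2020). List decodable learning via sum of squares. *ACM-SIAM Symposium on Discrete Algorithms*.

She, Y. and A. B. Owen (2011). Outlier detection using nonconvex penalized regression. *Journal of the American Statistical Association 106*, 626–639.

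Simon, B. (2007). Orthogonal polynomials with exponentially decaying recursion coefficients. In *Probability and Mathematical Physics*, CRM Proceedings and Lecture Notes 42.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association 104*, 1512–1524.

Wang, L., P. Lai, C. Xu, and X. Li (n.d.). Hybrid denoising-screening for high-dimensional contaminated data. Supplementary material.

Xu, C. and J. Chen (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association 109*, 1257–1269.
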